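# Lossless Data Compression Competitive With Read-Once and Nearly Read-Once Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary string of length $n=2^k$ is the truth table of a Boolean function of $k$ variables. Kieffer, Flajolet and Yang compress the string by encoding the ordered binary decision diagram of this function. A free (read-once) diagram can be exponentially smaller than every ordered one. We give a deterministic code, running in time polynomial in $n$, that uses $O(S\log n)$ bits whenever the string has a free diagram with $S$ vertices. The encoder is not given such a diagram and does not construct one. The compressed representation allows access to any entry in polylogarithmic time, and yields a circuit of size $O(S\log^5 n)$.

A second polynomial-time code handles diagrams in which every directed path repeats at most $\rho k$ variables. It uses $O(S\,n^{2\rho\log(2e/\rho)}\log^4n)$ bits. Assuming that local pseudorandom generators with polynomial stretch exist, this exponent has the optimal order for fixed $\rho\in(0,1]$. Under the same assumption, no polynomial-time code achieves a length polynomial in $S\log n$ if repetitions are counted only along actual computations, even when just one is allowed.

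## 1 Introduction

Let $n=2^k$ with $k\ge2$. Logarithms are to the base two. Index the entries of a string $x\in\{0,1\}^n$ by the *addresses* $u\in\{0,1\}^k$ in lexicographic order, and write $f(u)=f_x(u)$ for the entry at address $u$. A *diagram* $G$ is a rooted directed acyclic graph in which

- each terminal vertex is labelled by a bit;
- each nonterminal vertex tests one variable $u_i$ and has two outgoing edges, labelled $0$ and $1$.

Each address selects a path from the root to a terminal. If the terminal reached by $u$ is always labelled $f(u)$, then $G$ *represents* $x$. Let $|G|$ be the number of vertices. Let $r(G)$ be the maximum, over all directed paths from the root, of the number of variables tested more than once on the path. Paths that no address follows are included, so $G$ is a syntactic $(1,+r(G))$ branching program in the sense of [1]. The diagram is *free* if $r(G)=0$. It is *ordered* if, in addition, all paths respect one order of the variables.

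A *code* is a map $\sigma$ into binary strings that is one-to-one on each set $\{0,1\}^n$. The decoder knows $n$. A *polynomial-time code* has a deterministic encoder and decoder running in time $n^{O(1)}$.

Kieffer, Flajolet and Yang [2] encode the reduced ordered diagram (ROBDD) of $f_x$, which is unique and easy to compute [3]. They obtain redundancy $O(1/\log n)$ per sample against finite-state sources. The restriction to ordered diagrams can be costly. The hidden weighted bit function has a free diagram with $O(k^2)$ vertices [4], while its ROBDD has $2^{\Omega(k)}$ vertices in every order [5]. We ask which diagrams an efficient compressor can compete with.

The best ordered diagram can be found from $x$ in polynomial time [6]. Free diagrams have no comparable canonical form, and minimizing a given one is NP-hard [7]. The closest earlier result is due to Chen, Kabanets, Kolokolova, Shaltiel and Zuckerman [8]. They compress truth tables of small free diagrams to circuits of nontrivial size, but the size guaranteed remains a power of $n$. To our knowledge, no earlier polynomial-time code had a length bound polynomial in $k|G|$ for free $G$. We prove the following.

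- One polynomial-time code has length $O(k|G|)$ for every free diagram $G$ representing $x$. It supports random access and gives a circuit of size $O(k^5|G|)$ (Theorem 1).
- A second polynomial-time code has length $|G|\,k^{O(1)}$ when $r(G)$ is bounded, and $|G|\,n^{o(1)}$ when $r(G)=o(k)$ (Theorem 2).
- If local pseudorandom generators with polynomial stretch exist, the best overhead for $r(G)\le\rho k$, with $\rho$ fixed, is $n^{\Theta(\rho\log(2/\rho))}$. Under this assumption it is also essential that $r(G)$ counts all directed paths (Theorem 3).

Two flag bits select the shortest of our two codewords and that of [2], so the redundancy bound of [2] can be kept at the same time. Our encoders do not run in linear time, and we prove random access only for the first code.

## 2 Copy Trees and Voting Lists Representing Data Strings

An *assignment* is a word $a\in\{0,1,*\}^k$. We use the following notation.

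- $\operatorname{dom}a$ is the set of positions not holding a star.
- $a^\circ$ is the address obtained by replacing each star by $0$.
- $u[a]$ is the address $u$ overwritten by $a$ on $\operatorname{dom}a$. We say that $u$ *extends* $a$ if $u[a]=u$.
- $f_a(u)=f(u[a])$. This is a function on all of $\{0,1\}^k$.

A *weight* is a function $w(u)=\sum_i w_iu_i$ with positive integer coefficients, and we set $w(a)=w(a^\circ)$. The *binary weight* has $w_i=2^{k-i}$. If $u$ extends $a$ and $b$ is any assignment, put
$$u^{a\to b}=(u-a^\circ)[b].$$
That is, we clear the positions fixed by $a$ and then write $b$.

**Lemma 1.** *If $u$ extends $a$, then*
$$f(u)=f_a(u-a^\circ),\qquad f(u^{a\to b})=f_b(u-a^\circ),\qquad w(u^{a\to b})\le w(u)-w(a)+w(b).$$

*Proof.* The first identity holds because $(u-a^\circ)[a]=u$, and the second is the definition of $f_b$. The inequality follows from $u^{a\to b}\le u-a^\circ+b^\circ$, which holds in every coordinate. ∎

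*Definition 1.* A *copy tree* for $(x,w)$ is a decision tree, with no variable repeated on a path, whose vertices are identified with the assignments leading to them. Each leaf $a$ carries one of two kinds of label:

- a bit $c$, where $f_a$ is identically $c$;
- an assignment $b$, where $f_b=f_a$ and $w(b)<w(a)$.

The *size* of the tree is its number of internal vertices. The least possible size is denoted $z_w(x)$.

The label $b$ need not be a vertex of the tree. This freedom makes it possible to minimize the size efficiently. It is analogous to the freedom by which Lempel–Ziv parsing bounds the size of every grammar from below [9], [10].

To compute $f(u)$ from a copy tree, descend to the leaf $a$ that $u$ extends. If its label is a bit, output that bit. If its label is $b$, start again at the root with the address $u^{a\to b}$.

**Lemma 2.** *This procedure outputs $f(u)$ after at most $w(u)+1$ descents.*

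*Proof.* By Lemma 1, each restart preserves the value of $f$ and lowers the weight by at least one. ∎

*Example 1.* The running example of [2] is $f=u_1u_4\vee u_2u_5\vee u_3u_6$, whose ROBDD has fourteen nonterminal vertices. A copy tree of size six tests the variables in the order $u_1,u_4,u_2,u_5,u_3,u_6$. It has two leaves labelled by assignments:
$$1{*}{*}0{*}{*}\ \to\ 0{*}{*}{*}{*}{*},\qquad 01{*}{*}0{*}\ \to\ 00{*}{*}{*}{*}.$$
The address $111001$ is replaced by $011001$ and then by $001001$, which reaches a leaf labelled $1$.

When a diagram repeats variables, a single copy may not suffice, and we let several copies vote. Put $\chi=(-1)^f$ and $\chi_a=(-1)^{f_a}$.

*Definition 2.* Let $w$ be the binary weight. A *voter based on* $a$ is a function $h$ that vanishes at the addresses not extending $a$, and on the remaining addresses has one of the forms
$$h(u)=s,\qquad\text{or}\qquad h(u)=s\,\chi(u^{a\to b})\ \text{ with } w(b)<w(a).$$
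Here $s\in\{-1,1\}$. The *name* of the voter is $(s,a)$ or $(s,a,b)$. A *voting list* for $x$ is a sequence of voters $h_1,\dots,h_T$ such that
$$\chi(u)\sum_{j=1}^T h_j(u)>0\qquad\text{for all }u.$$

The names in a voting list determine $x$. Indeed, by Lemma 1, every vote at $u$ is either a known constant or is determined by an entry at a smaller address. The entries can therefore be recovered from left to right.

## 3 Encoding Method

We first show how to optimize a copy tree for a given weight. Step (iii) below adapts the usual dynamic program for decision trees [11].

**Step (i).** Give each assignment an identifier, in order of increasing number of stars. An assignment $a$ without stars gets the identifier $f(a)$. Otherwise, let $i$ be the position of its first star, and let $I_0,I_1$ be the identifiers obtained by filling that position with $0$ and $1$. If $I_0=I_1$, give $a$ this identifier. If not, give it an identifier reserved for the triple $(i,I_0,I_1)$.

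**Step (ii).** For each identifier, record an assignment of least weight that has it.

**Step (iii).** Put $Z(a)=0$ if $f_a$ is constant, or if the assignment recorded for its identifier is strictly lighter than $a$. Otherwise put
$$Z(a)=1+\min_{i\notin\operatorname{dom}a}\bigl(Z(a^{i,0})+Z(a^{i,1})\bigr),$$
where $a^{i,c}$ is $a$ with position $i$ set to $c$.

**Lemma 3.** *For a weight with coefficients of $O(k)$ bits, these steps give a copy tree of size $z_w(x)$ in time $3^kk^{O(1)}$.*

*Proof.* Step (i) builds the ROBDDs of all the functions $f_a$ in one shared table. By uniqueness of the ROBDD [3], $a$ and $b$ get the same identifier exactly when $f_a=f_b$. Hence $Z(a)=0$ exactly when $a$ is allowed to be a leaf. Whether $a$ may be a leaf does not depend on the rest of the tree. Induction on the number of stars now shows that $Z(a)$ is the least size of a subtree rooted at $a$. There are $3^k$ assignments, and each takes time $k^{O(1)}$. ∎

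With the binary weight, Lemma 2 allows up to $n$ descents. For fast access we need small weights. Fix $0<\epsilon\le1$, and put
$$B=2^{\lceil\log k\rceil},\qquad g=\lceil k/\log B\rceil,\qquad K=\lceil 2gB/\epsilon\rceil.$$
Cut an address into $g$ groups of at most $\log B$ bits, and read each group as an integer. This gives a one-to-one map $\delta:\{0,1\}^k\to\{0,\dots,B-1\}^g$. For $\theta\in\{1,\dots,K\}^g$, define
$$w_\theta(u)=\langle\theta,\delta(u)\rangle.$$
Since $B<2k$, $g\le k/\log k+1$ and $K=O(k^2)$, we have
$$\max_u w_\theta(u)\le gBK=O(k^4),\qquad K^g\le n^{2+o(1)}.\tag{1}$$

*Definition 3.* The encoder $\sigma_1$ applies Lemma 3 to every $w_\theta$ and keeps a smallest resulting tree. It lists the vertices of this tree in preorder, giving the type and the variable or label of each.

An internal vertex takes $1+\lceil\log k\rceil$ bits, and a leaf takes at most $2+\lceil k\log3\rceil$ bits. If the tree has size $z$, then
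$$|\sigma_1(x)|\le(z+1)(k\log3+\log k+5).\tag{2}$$
The decoder does not need to know $\theta$.

The second encoder builds a voting list by boosting with abstaining predictors, a method of Schapire and Singer [12]. For $\eta>0$ and a sequence of voters $h_j$, put
$$\Phi=\sum_u(1+\eta)^{-\chi(u)\sum_jh_j(u)}.$$
The empty sequence has $\Phi=n$. Any sequence with $\Phi<1$ is a voting list.

*Definition 4.* For each $\eta\in\{2^{-1},\dots,2^{-k}\}$, the encoder $\sigma_2$ starts with the empty sequence and repeatedly appends a voter that makes $\Phi$ smallest. It stops when $\Phi<1$, and abandons this $\eta$ if $n$ steps do not suffice. It also forms the trivial list of $n$ constant voters, one for each address. It transmits the names in the shortest voting list found.

Each name takes $O(k)$ bits. There are $O(9^k)$ names, and all numbers involved are rationals with polynomially many bits. Thus $\sigma_2$ is a polynomial-time code.

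## 4 Performance Bound

Fix a diagram $G$ representing $x$. It is used only in the analysis. A *route* is a directed path from the root that some address follows. The tests passed along a route define an assignment. For a vertex $V$, let $A(V)$ be the set of assignments of routes ending at $V$.

**Property 1.** Distinct routes to $V$ have distinct vectors $a^\circ$. Indeed, neither route is a prefix of the other, so they separate at a vertex and give its variable opposite values. In particular, $|A(V)|\le n$.

**Property 2.** Suppose that, for each nonterminal $V$, some members of $A(V)$ are declared *kept*. Follow each address until its route first reaches a terminal or is not kept. The routes so traced form a tree. Its internal vertices are kept routes, each with one or two children, and its leaves partition the addresses. If $G$ is free, this is a decision tree.

For a free diagram we shall keep the routes of least weight. Small weights may produce ties, and the next lemma controls their number. It is a counting form of the isolation lemma [13]. The grouping of bits follows Chari, Rohatgi and Srinivasan [14], and the injection extends that of Ta-Shma [15] to integer vectors.

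**Lemma 4.** *Let $P\subseteq\{0,\dots,B-1\}^g$, and let $\theta$ be uniform on $\{1,\dots,K\}^g$. The expected number of points minimizing $\langle\theta,\cdot\rangle$ over $P$ is at most $1+\epsilon$.*

*Proof.* Consider all pairs $(\theta,p)$ in which $p$ is a minimizer for $\theta$, and map each pair to $\theta-p$. For two such pairs,
$$\langle\theta,p-p'\rangle\le0\le\langle\theta',p-p'\rangle.$$
If $\theta-p=\theta'-p'$, it follows that
$$\|p-p'\|^2=\langle\theta-\theta',p-p'\rangle\le0.$$
So the map is one-to-one. Its image has at most $(K+B)^g$ points. The expectation is therefore at most $(1+B/K)^g\le e^{\epsilon/2}\le1+\epsilon$. ∎

**Lemma 5.** *If $G$ is free, then $z_{w_\theta}(x)\le(1+\epsilon)|G|$ for some $\theta$.*

*Proof.* For $a\in A(V)$, no variable of $\operatorname{dom}a$ is tested at or below $V$. Thus $f_a$ is the function computed from $V$, and it is the same for all $a\in A(V)$.

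Keep the members of $A(V)$ that have least weight, and apply Property 2. Label a leaf at a terminal by the terminal's bit. Label any other leaf $a\in A(V)$ by a lightest member of $A(V)$, which is strictly lighter than $a$. The result is a copy tree whose size is at most the number of kept routes.

By Property 1, the points $\delta(a^\circ)$ for $a\in A(V)$ are distinct. Lemma 4 shows that, on average over $\theta$, each vertex has at most $1+\epsilon$ kept routes. ∎

We can now state the main result.

**Theorem 1.** *Fix $0<\epsilon\le1$. The encoder $\sigma_1$ is deterministic and runs in time $O(n^{3.6})$, and its decoder runs in time $n\log^{O(1)}n$. If $x$ is represented by a free diagram with $S$ vertices, then:*

*(a) The encoder's tree has size at most $(1+\epsilon)S$, and $|\sigma_1(x)|=O(S\log n)$.*

*(b) The tree can be stored in $O(S)$ words of $O(\log n)$ bits so that any entry of $x$ is obtained in $O(\log^5n)$ word operations.*

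*(c) A Boolean circuit for $f_x$ with $O(S\log^5n)$ gates is obtained from the tree in polynomial time.*

*Proof.* By Lemma 3 and (1), encoding takes time $n^{2+\log3+o(1)}$. Part (a) follows from Lemma 5 and (2). By Lemma 2 and (1), an evaluation makes $O(k^4)$ descents. With child pointers, each takes $O(k)$ word operations. This proves (b) and the decoding time.

For (c), compute the indicators of all leaves with $O(S)$ gates. At any given leaf, each bit of the next address is either a constant or the corresponding old bit. At a leaf labelled by a bit, leave the address unchanged. One descent then costs $O(Sk)$ gates. Connect $gBK$ copies of this circuit in series, and output the label of the leaf finally reached. ∎

With the binary weight there are no ties. One application of Lemma 3 then gives a tree of size at most $S$ in time $n^{\log3}\log^{O(1)}n$, decodable from left to right. This faster version has no guarantee of fast access.

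Liaw and Lin [16] showed that every function of $j$ variables has an ROBDD with at most $(2+o(1))2^j/j$ vertices. There are $2^{2^j}$ such functions. Consequently, for large $S\le n/k$, every code spends $\Omega(S\log S)$ bits on some string with a free diagram of at most $S$ vertices. The length in (a) is thus optimal up to a constant factor when $n^\alpha\le S\le n/k$ for a fixed $\alpha>0$. For smaller $S$, a gap of order $\log n/\log S$ remains.

We turn to diagrams with repeated tests. The functions $\chi_a$ for $a\in A(V)$ may now differ, but they lie in a space of controlled dimension. Put $r=r(G)$ and
$$D=\sum_{j=0}^r2^j\binom kj,\qquad m=(2k+3)D.$$

**Lemma 6.** *For each vertex $V$, the functions $\chi_a$ with $a\in A(V)$ span a real vector space of dimension at most $D$.*

*Proof.* Let $\psi$ be the $\pm1$-valued function computed from $V$. Then $\chi_a(u)=\psi(u[a])$ for $a\in A(V)$. For an assignment $c$, write $c_I$ for its restriction to the positions in $I$, and define
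$$\Delta_c(u)=\sum_{I\subseteq\operatorname{dom}c}(-1)^{|\operatorname{dom}c|-|I|}\,\psi(u[c_I]).$$
Möbius inversion gives
$$\chi_a=\sum_{J\subseteq\operatorname{dom}a}\Delta_{a_J}.$$

We claim that the terms with $|J|>r$ vanish. The function $\psi$ is a signed sum, over the paths from $V$ to a terminal, of the indicators that these paths are followed. Each such path tests at most $r$ variables of $\operatorname{dom}a$, because it can be appended to the route of $a$. Its indicator therefore ignores some variable $i\in J$. In $\Delta_{a_J}$, the contributions of this indicator from $I$ and $I\cup\{i\}$ cancel for every $I\subseteq J\setminus\{i\}$. This proves the claim.

Every $\chi_a$ thus lies in the span of the $D$ functions $\Delta_c$ with $|\operatorname{dom}c|\le r$. ∎

Boosting requires linear relations with small coefficients. We obtain them by the determinant argument used in online row sampling [17]. From here on, $w$ is the binary weight.

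**Lemma 7.** *One can keep at most $m$ members of $A(V)$ so that the following holds. For each $a\in A(V)$ that is not kept, and each probability distribution $p$ on the addresses extending $a$, some voter $h$ based on $a$ satisfies*
$$\sum_up(u)\chi(u)h(u)\ge\frac1{2\sqrt m}.$$

*Proof.* View each $\chi_a$ as a column vector in $\mathbb R^n$. By Property 1, the members of $A(V)$ have distinct weights. Scan them in increasing order, maintaining the matrix
$$M=\tfrac14I+\sum_{b\text{ kept so far}}\chi_b\chi_b^{\mathsf T}.$$
Keep $a$ if $\chi_a^{\mathsf T}M^{-1}\chi_a>1$.

Keeping $a$ multiplies $\det(4M)$ by $1+\chi_a^{\mathsf T}M^{-1}\chi_a>2$. The sum in the definition of $M$ has rank at most $D$ by Lemma 6, and trace at most $n^2$. Hence
$$\det(4M)\le(1+4n^2)^D\le2^m.$$
The initial determinant is $1$, so at most $m$ members are kept.

Suppose that $a$ is not kept, and let $M$ be the matrix at that moment. Put $\xi=M^{-1}\chi_a$, and $c_b=\langle\chi_b,\xi\rangle$ for each $b$ kept so far. Then
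$$\chi_a=\tfrac14\xi+\sum_bc_b\chi_b,\qquad \tfrac14\|\xi\|^2+\sum_bc_b^2=\xi^{\mathsf T}M\xi\le1.$$
It follows that $\sum_b|c_b|\le\sqrt m$, and that each coordinate of $\xi/4$ has absolute value at most $1/2$. For $u$ extending $a$, evaluate the first identity at $u-a^\circ$. Lemma 1 gives
$$\sum_bc_b\,\chi(u)\chi(u^{a\to b})\ge\tfrac12.$$
Average over $p$. For some $b$, the mean of $\chi(u)\chi(u^{a\to b})$ has absolute value at least $1/(2\sqrt m)$. Since $w(b)<w(a)$, one of the voters $(\pm1,a,b)$ is as required. ∎

**Lemma 8.** *The list chosen by $\sigma_2$ has at most $T_0=32km(m|G|+1)$ voters.*

*Proof.* If $T_0\ge n$, the trivial list suffices, so assume $T_0<n$. Put $\gamma=1/(2\sqrt m)$ and $L=m|G|+1$, so that $T_0=8Lk/\gamma^2$. Since $T_0<n$, we have $\gamma/4>1/n$. The encoder therefore tries a value $\eta$ with $\gamma/4<\eta\le\gamma/2$. Consider that run.

Apply Property 2 to the routes kept in Lemma 7. The resulting tree has at most $L$ leaves. At any step, the addresses extending some leaf $a$ contribute an amount $W\ge\Phi/L$ to $\Phi$.

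For a voter based on $a$, write $W=W_++W_-$ according to whether it agrees with $\chi$. Some such voter has $W_+-W_-\ge\gamma W$. If the leaf is at a terminal, a constant voter has this property, and otherwise Lemma 7 supplies one. Appending it changes $\Phi$ by
$$-\frac{\eta W_+}{1+\eta}+\eta W_-\ \le\ -\eta(W_+-W_-)+\eta^2W\ \le\ -\frac{\gamma^2\Phi}{8L}.$$
The encoder's choice does at least as well. Unless it has already stopped, after $T_0$ steps it has $\Phi\le ne^{-k}<1$. ∎

**Theorem 2.** *The polynomial-time code $\sigma_2$ satisfies, for every $x$ and every diagram $G$ representing $x$,*
$$|\sigma_2(x)|=O\!\left(|G|\,k^4\Bigl(\sum_{j\le r(G)}2^j\tbinom kj\Bigr)^{2}\right),$$
*with an absolute implied constant. In particular, if $r(G)\le\rho k$ with $0<\rho\le1$, then*
$$|\sigma_2(x)|=O\bigl(|G|\,n^{2\rho\log(2e/\rho)}\log^4n\bigr).$$

*Proof.* Lemma 8 gives $O(|G|k^3D^2)$ voters, each named with $O(k)$ bits. For the second bound, observe that
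$$D\,(\rho/2)^{\rho k}\le\sum_{j\le\rho k}\binom kj\rho^j\le e^{\rho k}.\qquad∎$$

*Example 2.* For the hidden weighted bit function, $\sigma_1$ uses $O(\log^3n)$ bits. The code of [2] uses $n^{\Omega(1)}$ bits, even with the best variable order. Savický and Žák [18] consider a function that outputs the variable selected by a weighted sum of all the variables, modulo a prime close to $k$. They show that its free diagrams have $n^{1-o(1)}$ vertices. Computing the sum and then testing the selected variable gives a diagram with $O(k^2)$ vertices and $r(G)=1$. Hence $\sigma_2$ uses $O(\log^8n)$ bits.

## 5 Converse Bound

This section relies on the following standard cryptographic assumption. Candidate constructions go back to Goldreich [19], and the assumption is among those used in [20].

**Assumption L.** There are constants $d$ and $\tau>0$, and maps $P_N:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\tau}\rceil}$, with two properties. Each output bit depends on at most $d$ input bits. Every polynomial-size circuit family has advantage $N^{-\omega(1)}$ in distinguishing the output on a uniform seed from a uniform string.

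By composing a constant number of these maps and truncating, we may take the output length to be $N^2$, at the price of a larger constant $d$. We fix such a generator. The next lemma combines the tree construction of [21] with repetition of the input, as used for hardness of learning in [22].

**Lemma 9.** *Suppose Assumption L holds. Fix $t\ge1$, and let $N=2^\ell$. There is a random function $H:\{0,1\}^{(t+1)\ell}\to\{0,1\}$ such that:*

*(a) Circuits of size $N^{O(1)}$ have vanishing advantage in distinguishing its table from $N^{t+1}$ uniform bits.*

*(b) For every outcome of $H$, the value $H(y)$ is computed by a device that reads $d^t$ successive copies of $y$ from left to right and has $O(N^2)$ states at each step.*

*Proof.* Split the generator's output into $N$ strings $P^0(s),\dots,P^{N-1}(s)$, each of length $N$. Choose a uniform seed $s$. For $y=(i,j_t,\dots,j_1)$, where each component has $\ell$ bits, let $H(y)$ be bit $i$ of
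$$P^{j_t}(\cdots P^{j_1}(s)\cdots).$$
The whole table is produced by at most $tN^{t-1}$ applications of the generator, arranged in a tree. Replace their outputs by uniform strings one at a time, from the root downward. Each replacement changes a circuit's acceptance probability by $N^{-\omega(1)}$. This proves (a).

The bit $H(y)$ is the value of a $d$-ary formula of depth $t$, whose gates compute output bits of the generator and whose leaves are seed bits. Use one copy of $y$ for each of its $d^t$ branches. The device holds a bit position, initially $i$, and reads the next index $j$. It notes the truth table of the gate so specified, and replaces the position by that of the gate's input on the current branch. At the end of the branch it notes the seed bit.

The position and index take $2\ell$ bits. All the notes together take $O(1)$ bits, and they determine $H(y)$. This proves (b). ∎

**Theorem 3.** *Suppose Assumption L holds.*

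*(a) There is a constant $c>0$ with the following property. For each fixed $\rho\in(0,1]$, no polynomial-time code satisfies*
$$|\sigma(x)|\le|G|\,n^{c\rho\log(2/\rho)}$$
*for all large $n$, all $x$, and all $G$ representing $x$ with $r(G)\le\rho k$.*

*(b) For each constant $C>0$, no polynomial-time code satisfies $|\sigma(x)|\le(k|G|)^C$ for all large $n$, all $x$, and all $G$ representing $x$ in which the path followed by any address repeats at most one test.*

*Proof.* In each part we map tables $H$ one-to-one to strings $x$, in time $N^{O(1)}$. For a uniform table, counting shows that the event
$$|\sigma(x)|\le N^{t+1}/2\tag{3}$$
has probability tending to zero. We shall show that the supposed code satisfies (3) for every table from Lemma 9. Running the encoder would then distinguish the two distributions, contrary to Lemma 9(a).

Fix $q=2^\beta\ge2$, and let $\ell$ be a multiple of $\beta$. Cut $y$ into digits of $\beta$ bits. Form $E(y)$ by writing $d^t$ copies of $y$ and replacing each digit by a block of $q$ bits, with a single $1$ in the position named by the digit. The number of blocks is $R=d^t(t+1)\ell/\beta$.

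(a) Take $t=3$, and choose $q$ with $2/\rho\le q<4/\rho$. Define $f(v,y)=H(y)$ if $v=E(y)$, and $f(v,y)=0$ otherwise. Then $Rq\le k\le2Rq$, so $n=N^{O(1)}$. For a table from Lemma 9, construct $G$ in two parts.

The first part scans $v$ and rejects unless each block contains exactly one $1$. It feeds the decoded digits to the device of Lemma 9, and rejects if the device outputs $0$.

The second part reads the digits of $y$ in turn. After each digit, it tests the position named by that digit in each of the $d^t$ corresponding blocks, and rejects on a $0$. If no rejection occurs, it accepts.

This diagram represents $x$ and has $O(kN^2)$ vertices. Every directed path repeats at most one variable per block, so $r(G)\le R\le\rho k$. Moreover $k\le8d^3q\ell/\beta$, which gives
$$N\ge n^{c\rho\log(2/\rho)},\qquad c=\frac1{32d^3}.$$
The supposed code has length $O(kN^3)$, and (3) holds for large $N$.

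(b) Take $q=2$ and $t=\lceil3C\rceil$. Define $f(v,v',y)=H(y)$ if $v=v'=E(y)$, and let $f$ be $0$ otherwise. We check the ones and the zeros of $v'$ separately, a device familiar from branching programs for permutation matrices [23].

The first part of the diagram is as in (a), with one addition: whenever it finds $v_i=1$, it tests $v'_i$ and rejects on a $0$. The second part reads the digits of $y$ in turn. In the corresponding blocks it tests each $v'_i$ for which $E(y)_i=0$, and rejects on a $1$.

Passing these tests forces $v\le v'\le E(y)$ in every coordinate. Both $v$ and $E(y)$ have exactly one $1$ per block, so all three strings are equal. Hence the diagram represents $x$.

A variable tested for a second time was found to be $1$ the first time, so the computation rejects at once. Thus each address repeats at most one test. Again $k=O(\log N)$ and $|G|=O(kN^2)$, so the supposed bound implies (3) for large $N$. ∎

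Under Assumption L, Theorems 2 and 3 place the best exponent of the overhead for $r(G)\le\rho k$ between $c\rho\log(2/\rho)$ and $2\rho\log(2e/\rho)$, for every fixed $\rho\in(0,1]$.
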